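# How Far the Distributed Projected Subgradient Algorithm Can Stray from the Weighted Minimizers over General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed or periodic row stochastic network, the distributed projected subgradient algorithm minimizes a weighted sum of the local costs. Over other switching networks it may not converge. We study how far its limit points can then be from the set of all weighted minimizers, relative to the diameter $D$ of that set. We assume convex costs, a compact constraint set, and the standard conditions on graphs and stepsizes. In dimension three or more the ratio is unbounded. For two suitable strongly convex costs with arbitrarily small $D$ and non-increasing stepsizes, the order in which two nearly balanced graphs are used can hold the iterates near any chosen point of a unit ball of codimension two. For smooth strongly convex costs with interior minimizers, condition number $\kappa$ and network imbalance $\varepsilon$, the ratio is at most $\sqrt{\varepsilon\kappa}$. This order is attained in dimension three when $135/\kappa\le\varepsilon\le1/2$. In the plane the ratio is $O(n\ln(1/\delta))$ for all convex costs, where $n$ is the number of agents and $\delta$ bounds their influence from below. This order is attained when $n\ge3$, $\delta\le n^{-3}$ and $n\ln(1/\delta)$ is large.

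## 1. Introduction

The distributed projected subgradient algorithm of Nedić, Ozdaglar and Parrilo [2], [3] minimizes a sum of convex costs when the weight matrices are doubly stochastic. With one fixed row stochastic matrix, it minimizes a weighted sum instead [4]. Li, Chen, Lou and Hong [1] studied the algorithm over general graphs, whose matrices vary in time and are only row stochastic. They showed that periodic switching again leads to a weighted minimizer. They also showed that convergence holds for every uniformly jointly strongly connected graph sequence exactly when the local costs share a minimizer.

In [1], and earlier in [5, Section III-A], non-convergence is produced by driving the iterates back and forth between two weighted minimizers. This suggests two extensions of the positive results. The first is that the iterates always approach the set $\mathcal P$ of all weighted minimizers, which is the weak Pareto set of the local costs. The second, weaker one is that they end near $\mathcal P$ whenever $\mathcal P$ is small. The latter would be a stable form of the common minimizer theorem of [1].

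For scalar variables, results of the first kind are known, even with faulty agents [5], [6]. For vector variables, Kuwaranancharoen and Sundaram [7] prove that related resilient algorithms approach a ball when the costs are smooth and strongly convex. The static question of where the minimizer of a sum can lie is treated in [8]. It is familiar from switched affine systems that an attractor can be larger than the set of averaged equilibria [9], and the order of the data can be used to manipulate stochastic gradient descent [10]. Recent work avoids the bias of time-varying row stochastic matrices by changing the algorithm [11]. We know of no earlier sharp comparison between the limit set of the original algorithm and $\mathcal P$ in dimension greater than one.

Write $D$ for the diameter of $\mathcal P$. Under the standing assumptions of Section 3, we prove the following.

- In dimension at least three, both extensions fail. With two suitable costs and non-increasing stepsizes, reordering two nearly balanced graphs can hold the iterates near any point of a unit ball of codimension two, although $D$ is arbitrarily small.
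- For smooth strongly convex costs with interior minimizers, the limit points lie within $\sqrt{\varepsilon\kappa}\,D$ of the solution. This is tight up to a constant in dimension at least three when $135/\kappa\le\varepsilon\le1/2$.
- In the plane, the second extension holds for all convex costs, with radius $O(n\ln(1/\delta))D$. This is tight up to a constant when $n\ge3$, $\delta\le n^{-3}$ and $n\ln(1/\delta)$ is large.

The proofs use the differential inclusion method [12] and a standard averaging argument [13]. The role of dimension was suggested by Purcell's scallop theorem [14], according to which a reciprocating motion in one degree of freedom produces no net displacement.

Sections 2 and 3 give the background and the problem. Section 4 states the results and Section 5 proves them. Section 6 works out an example, and Section 7 concludes.

**Notations:** We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $|\cdot|_1$ for the inner product, the Euclidean norm and the $l_1$-norm. A prime denotes transposition, $\mathbf 1$ is the all-ones vector, and $t_+=\max\{t,0\}$. The set of stochastic vectors in $\mathbb R^n$ is $\Delta$. In the plane, $e(\theta)=(\cos\theta,\sin\theta)$ and $e^\perp(\theta)=e(\theta+\pi/2)$. A bar over a periodic function denotes its mean.

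## 2. Preliminary knowledge

### 2.1 Convex analysis

The projection $P_X$ onto a closed convex set $X$ is nonexpansive and satisfies
$$\langle P_X(x)-x,\;z-P_X(x)\rangle\ge0,\qquad z\in X.\tag{1}$$
A vector $q$ is normal to $X$ at $x\in X$ if $\langle q,x-z\rangle\ge0$ for all $z\in X$. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2|\cdot|^2$ is convex.

We use the sum rule in the following form. Let $F=\sum_iu_if_i$, where $u_i\ge0$ and each $f_i$ is convex on a neighborhood of $X$. If $x\in X$ and $F(z)\ge F(x)+\langle q,z-x\rangle$ for all $z\in X$, then $q=q_0+\sum_iu_ig_i$, where $g_i\in\partial f_i(x)$ and $q_0$ is normal to $X$ at $x$.

### 2.2 Graph theory

A row stochastic matrix $A=[a_{ij}]$ defines a digraph on $\mathcal V=\{1,\dots,n\}$, with an edge from $j$ to $i$ when $a_{ij}>0$. We identify a graph sequence with its matrices $A(k)$. Following [1], a sequence of two graphs $A_1,A_2$ is *quasi-periodic* if each pair $(A(2t),A(2t+1))$ is either $(A_1,A_2)$ or $(A_2,A_1)$.

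## 3. Formulation and algorithm

A network of $n\ge2$ agents seeks a solution $x^*$ of
$$\min\ \sum_{i\in\mathcal V}f_i(x),\qquad\text{s.t. }x\in X\subset\mathbb R^m.\tag{2}$$
Starting from $x_i(0)\in X$, the agents run
$$v_i(k)=\sum_{j}a_{ij}(k)x_j(k),\qquad x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big),\tag{3}$$
where $d_i(k)\in\partial f_i(v_i(k))$. The following assumptions hold throughout.

**Assumption 1** (Convexity). $X$ is nonempty, compact and convex, and each $f_i$ is convex on an open convex set containing $X$. In particular, the subgradients on $X$ are bounded by some $L$.

**Assumption 2** (Connectivity). For some $B$, the union of any $B$ consecutive graphs is strongly connected.

**Assumption 3** (Weights). Each $A(k)$ is row stochastic with positive diagonal, and its positive entries are at least $\eta>0$.

**Assumption 4** (Stepsizes). $\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

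We need two known facts; see [2] and [1, Lemmas 2 and 4].

**Lemma 1.**

(i) For each $s$, the product $A(k)\cdots A(s)$ converges to $\mathbf 1\pi(s)'$ as $k\to\infty$. The vectors $\pi(s)\in\Delta$ satisfy $\pi(s)'=\pi(s+1)'A(s)$ and $\pi_i(s)\ge\eta^{(n-1)B}$.

(ii) The disagreement $h(k)=\max_{i,j}|x_i(k)-x_j(k)|$ satisfies $h(k)\to0$ and $\sum_k\alpha_kh(k)<\infty$.

The number $\pi_i(k)$ is the influence of agent $i$ at time $k$. We say that the graph sequence has *floor* $\delta>0$ and *imbalance at most* $\varepsilon$ if, respectively,
$$\pi_i(k)\ge\delta\quad\text{and}\quad|\pi(k)-\mathbf 1/n|_1\le\varepsilon\qquad\text{for all }i,k.$$
Necessarily $\delta\le1/n$. Doubly stochastic sequences have imbalance $0$.

By Lemma 1(ii), all agents have the same set $\Omega$ of limit points. Define
$$F_w=\sum_iw_if_i,\qquad\mathcal P=\bigcup_{w\in\Delta}\operatorname*{argmin}_XF_w,\qquad D=\operatorname{diam}\mathcal P.$$
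The set $\mathcal P$ contains all local minimizers and all solutions of (2). For strictly convex costs, $D=0$ is exactly the common minimizer condition of [1, Theorem 2]. For periodic graphs and non-increasing stepsizes, $\Omega$ is a single point of $\mathcal P$ by [1, Theorem 3]. We ask two questions about arbitrary graph sequences.

- Is the distance from a limit point to $\mathcal P$ bounded by a multiple of $D$ that does not depend on the costs?
- What is the best multiple, and on which parameters must it depend?

## 4. Main results

### 4.1 Basic results

Put $t_k=\sum_{r<k}\alpha_r$ and $y(k)=\sum_i\pi_i(k)x_i(k)$. Let $\hat y$ be the piecewise linear function with $\hat y(t_k)=y(k)$, and let $w(t)=\pi(k+1)$ on $[t_k,t_{k+1})$. Extend both by constants to $t<0$. The next two lemmas are proved in Sections 5.1 and 5.2.

**Lemma 2.** Every sequence $T_j\to\infty$ has a subsequence along which $\hat y(T_j+\cdot)$ converges locally uniformly to a Lipschitz curve $x:\mathbb R\to\Omega$, and $w(T_j+\cdot)$ converges weak-* in $L^\infty$ to some $u:\mathbb R\to\Delta$. For almost every $t$,
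$$\langle\dot x(t),z-x(t)\rangle\ge F_{u(t)}(x(t))-F_{u(t)}(z)\qquad\text{for all }z\in X.\tag{4}$$
The weights $u(t)$ inherit the floor and imbalance bounds. Every point of $\Omega$ lies on such a *limit curve*.

For $\varepsilon\in(0,1/2]$, put $\nu=\varepsilon/15$ and
$$A_1=\frac12\begin{bmatrix}1-9\nu&1+9\nu\\1-9\nu&1+9\nu\end{bmatrix},\qquad A_2=\frac14\begin{bmatrix}3+23\nu&1-23\nu\\1+23\nu&3-23\nu\end{bmatrix}.\tag{5}$$
These matrices satisfy Assumptions 2 and 3 with $B=1$ and $\eta=1/20$.

**Lemma 3.** Let $n=2$, let $\alpha_k$ be non-increasing, and let $\lambda:\mathbb R\to[-1,1]$ be continuous and periodic. There is a quasi-periodic sequence of the graphs (5), with imbalance at most $\varepsilon$, that has the following property. If $f_1,f_2$ are differentiable and strongly convex on $X$, and
$$\dot x=-\frac{1+\nu\lambda(t)}2\nabla f_1(x)-\frac{1-\nu\lambda(t)}2\nabla f_2(x)\tag{6}$$
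has a periodic solution in $X$, then $\Omega$ is the orbit of that solution for all initial states.

### 4.2 Dimension three and higher

Our first theorem, proved in Section 5.3, shows that a small set $\mathcal P$ need not confine the iterates.

**Theorem 1.** Let $m\ge3$, $\varepsilon\in(0,1/2]$, $\rho\in(0,1)$ and $X=\{|x|\le2\}$. There are two polynomial costs, strongly convex on a neighborhood of $X$, such that:

(i) $\mathcal P=[-\rho,\rho]\times\{0\}^{m-1}$.

(ii) For every $s^*\in\mathbb R^{m-2}$ with $|s^*|\le1$ and every non-increasing stepsize sequence, some quasi-periodic sequence of the graphs (5) gives
$$\limsup_{k\to\infty}|x_i(k)-(0,0,s^*)|\le\rho,\qquad i=1,2,$$
for all initial states.

**Remark 1.** The last $m-2$ coordinates of every weighted minimizer are exactly zero, so every periodic graph sequence drives them to zero. Nevertheless, the order of two graphs within consecutive pairs of steps can set them, to within $\rho$, to any value in the unit ball. Neither the costs nor the two graphs depend on that value.

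The next theorem, proved in Section 5.4, determines how much ill-conditioning this effect requires.

**Theorem 2.**

(i) Suppose that each $f_i$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient on $X$, and has its minimizer in the interior of $X$. If the imbalance is at most $\varepsilon$, then for all $m$ and $n$,
$$|z-x^*|\le\sqrt{\varepsilon\kappa}\,D\qquad\text{for all }z\in\Omega.$$

(ii) There is an absolute constant $c>0$ with the following property. Let $m\ge3$ and $135/\kappa\le\varepsilon\le1/2$. There is a two-agent problem as in (i), with $D>0$, such that for every non-increasing stepsize sequence some quasi-periodic sequence of the graphs (5), with imbalance at most $\varepsilon$, gives
$$\operatorname{dist}(z,\mathcal P)\ge c\sqrt{\varepsilon\kappa}\,D\qquad\text{for all }z\in\Omega$$
and all initial states.

**Remark 2.** The lower bound holds at every limit point, so selecting good late iterates does not help. The proof separates $\Omega$ from $\mathcal P$ by a slab of the stated width, so averaging late iterates does not help either.

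### 4.3 The plane

In the plane there is a bound that needs neither smoothness nor strong convexity. The following theorems are proved in Sections 5.5 and 5.6.

**Theorem 3.** There is an absolute constant $C$ such that, if $m\le2$ and the graph sequence has floor $\delta$, then every solution $x^*$ of (2) satisfies
$$|z-x^*|\le C\,n\ln(1/\delta)\,D\qquad\text{for all }z\in\Omega.$$

**Theorem 4.** There are absolute constants $c,C_0>0$ with the following property. Let $m=2$, $n\ge3$, $0<\delta\le n^{-3}$ and $n\ln(1/\delta)\ge C_0$. For every stepsize sequence there are a problem with $D>0$, a sequence of complete graphs with floor $\delta$, and a run of (3) such that
$$\operatorname{dist}(z,\mathcal P)\ge c\,n\ln(1/\delta)\,D\qquad\text{for all }z\in\Omega.$$

**Corollary 1.** A bound $\max_{z\in\Omega}\operatorname{dist}(z,\mathcal P)\le\Gamma(n,\eta,B)\,D$, with $\Gamma$ finite and independent of the costs, holds in dimension $m$ if and only if $m\le2$. In that case one can take $\Gamma=Cn^2B\ln(1/\eta)$.

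*Proof.* For $m\le2$, use Theorem 3 with $\delta=\eta^{(n-1)B}$. For $m\ge3$, take $|s^*|=1$ and let $\rho\to0$ in Theorem 1. $\square$

Thus the planar bound is polynomial in $n$ and $B$, although an agent's influence can be exponentially small.

## 5. Proofs

### 5.1 Proof of Lemma 2

Fix $k$ and put $\omega_i=x_i(k+1)-v_i(k)$, so that $|\omega_i|\le L\alpha_k$. By Lemma 1(i), $y(k)=\sum_i\pi_i(k+1)v_i(k)$. Hence $y(k+1)-y(k)=\sum_i\pi_i(k+1)\omega_i$, and $\hat y$ is $L$-Lipschitz.

For $z\in X$, (1) and the subgradient inequality give
$$\langle\omega_i,z-v_i(k)\rangle\ge\alpha_k\big(f_i(v_i(k))-f_i(z)\big)-L^2\alpha_k^2.$$
Replacing $v_i(k)$ by $y(k)$ on both sides costs at most $2L\alpha_kh(k)$. Averaging with the weights $\pi_i(k+1)$, we obtain
$$|y(k+1)-z|^2\le|y(k)-z|^2-2\alpha_k\big(F_{\pi(k+1)}(y(k))-F_{\pi(k+1)}(z)\big)+3L^2\alpha_k^2+4L\alpha_kh(k).$$
The last two terms are summable.

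The Arzelà–Ascoli theorem and weak-* compactness give the subsequence. The floor and imbalance bounds are closed convex constraints, so they pass to $u$. Summing the last inequality over $t_k\in[T_j+a,T_j+b]$ and letting $j\to\infty$ yields
$$|x(b)-z|^2-|x(a)-z|^2\le-2\int_a^b\big(F_{u(t)}(x(t))-F_{u(t)}(z)\big)\,dt.$$
Differentiating gives (4) at every Lebesgue point of $u$ where $x$ is differentiable.

Since $h(k)\to0$ and $\alpha_k\to0$, the set of limit points of $\hat y$ is $\Omega$. Thus $x$ takes values in $\Omega$, and any point of $\Omega$ equals $x(0)$ for a suitable choice of $T_j$. $\square$

We record a consequence. If the costs are differentiable and $\mu$-strongly convex, apply (4) at $x+\tau(z-x)$, divide by $\tau$, and let $\tau\downarrow0$. This gives
$$\langle\dot x,z-x\rangle\ge F_u(x)-F_u(z)+\tfrac\mu2|z-x|^2.\tag{7}$$
Two solutions $x,\tilde x:\mathbb R\to X$ of (4) with the same $u$ therefore satisfy $\frac{d}{dt}|x-\tilde x|^2\le-2\mu|x-\tilde x|^2$. Since they are bounded on all of $\mathbb R$, they coincide.

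### 5.2 Proof of Lemma 3

Put $\chi(k)=\pi_1(k)-\pi_2(k)$. By Lemma 1(i),
$$\chi(k)=-9\nu\ \text{ if }A(k)=A_1,\qquad\chi(k)=\tfrac12\big(23\nu+\chi(k+1)\big)\ \text{ if }A(k)=A_2.$$
At times $4j,\dots,4j+3$ we use one of two words, labeled by a sign $\sigma_j$. Both begin with $A_1$, so the following values do not depend on later words.

| $\sigma_j$ | word, in time order | $\chi(4j+1),\dots,\chi(4j+4)$ |
|---|---|---|
| $-1$ | $A_1,A_2,A_1,A_2$ | $7\nu,\,-9\nu,\,7\nu,\,-9\nu$ |
| $+1$ | $A_1,A_2,A_2,A_1$ | $15\nu,\,7\nu,\,-9\nu,\,-9\nu$ |

The resulting sequence is quasi-periodic and has imbalance at most $15\nu=\varepsilon$. The four values in each row have mean $\nu\sigma_j$. With $\ell_j=t_{4j+4}-t_{4j}$, it follows that
$$\Big|\int_{t_{4j}}^{t_{4j+4}}(w_1-w_2)\,dt-\nu\sigma_j\ell_j\Big|\le64\nu(\alpha_{4j}-\alpha_{4j+3}).$$
The right side is summable because $\alpha_k$ is non-increasing.

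Let $E_j=\sum_{l<j}\sigma_l\ell_l-\int_0^{t_{4j}}\lambda\,dt$. Choose $\sigma_j=-1$ if $E_j>0$, and $\sigma_j=1$ otherwise. Then $0\le\sigma_j(E_{j+1}-E_j)\le2\ell_j$. If $\sigma_j$ is eventually constant, then $E_j$ is eventually monotone and bounded. Otherwise $E_j\to0$, because $|E_{j+1}|\le2\ell_j$ whenever $\sigma_{j+1}\ne\sigma_j$, and $|E_{j+1}|\le|E_j|$ at all other steps. In both cases $\int_0^t(w_1-w_2-\nu\lambda)$ converges as $t\to\infty$.

Consequently, if $T_j$ converges to $\tau$ modulo the period of $\lambda$, the limit weights satisfy $u_1-u_2=\nu\lambda(\tau+\cdot)$. The periodic solution of (6), shifted by $\tau$, satisfies (4) with these weights. By the uniqueness noted after (7), it is the limit curve. Every sequence $T_j$ has a subsequence of this kind, and every $\tau$ occurs. Hence $\Omega$ is the orbit. $\square$

### 5.3 Proof of Theorem 1

*Step 1: the costs.* Choose points $s_1,\dots,s_N$ in the unit ball of $\mathbb R^{m-2}$ so that every point of the ball is within $\rho/2$ of one of them. Put $r_j=\rho\nu j/(3N)$. By polynomial interpolation, there are $q_1,\dots,q_N\in\mathbb R^{m-2}$ with $\sum_{l=1}^Nq_lr_j^{2l}=s_j$ for all $j$. Define
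$$\psi(b)=\sum_{l=1}^Nq_l\,b^{2l}\big/\,\overline{\sin^{2l}}.$$
Then $\psi(0)=0$, and the mean of $\psi(r_j\sin t)$ is $s_j$.

Write $x=(a,b,s)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$. For a small $\gamma>0$, let
$$f_{1,2}(x)=\tfrac12(a+b\mp\rho)^2+\tfrac12b^2+\tfrac\gamma2|s-\psi(b)|^2.$$
The unique minimizer of $F_w$ is $(\rho(w_1-w_2),0,0)$, which proves (i).

Let $\psi_b,\psi_{bb}$ be the derivatives of $\psi$. The Hessian form of either cost in a direction $(\hat a,\hat b,\hat s)$ is
$$(\hat a+\hat b)^2+\big(1-\gamma\langle s-\psi,\psi_{bb}\rangle\big)\hat b^2+\gamma|\hat s-\psi_b\hat b|^2.$$
For small $\gamma$ it is positive definite throughout the compact ball $\{|x|\le3\}$. The costs are therefore strongly convex there.

*Step 2: the periodic orbits.* Take $\lambda(t)=(j/N)\sin t$. Equation (6) becomes
$$\begin{aligned}\dot a&=3r_j\sin t-a-b,\\ \dot b&=3r_j\sin t-a-2b+\gamma\langle\psi_b(b),s-\psi(b)\rangle,\\ \dot s&=-\gamma(s-\psi(b)).\end{aligned}$$
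At $\gamma=0$ it has the solution
$$a=r_j(\sin t-\cos t),\qquad b=r_j\sin t,\qquad s=s_j.\tag{8}$$
For any $\gamma$, a solution is $2\pi$-periodic if
$$(a,b)(2\pi)-(a,b)(0)=0,\qquad\int_0^{2\pi}(s-\psi(b))\,dt=0.$$
The left sides are smooth in the initial state and in $\gamma$, and they vanish at (8) with $\gamma=0$. At that point their Jacobian with respect to the initial state is block triangular. Its diagonal blocks are $e^{-2\pi H}-I$ and $2\pi I$, where $H=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$ is positive definite.

The implicit function theorem now gives periodic solutions that converge uniformly to (8) as $\gamma\to0$. The curve (8) stays within $\sqrt3\,r_j<\rho/4$ of $(0,0,s_j)$. We can thus fix one $\gamma>0$ such that, for every $j$, the periodic solution stays within $\rho/2$ of $(0,0,s_j)$. In particular it lies in $X$.

Given $s^*$, choose $j$ with $|s_j-s^*|\le\rho/2$ and apply Lemma 3. $\square$

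### 5.4 Proof of Theorem 2

*(Upper bound.)* The minimizer of $f_i$ lies in $\mathcal P$, and the gradient vanishes there. Hence $0\le f_i-\min_Xf_i\le\kappa\mu D^2/2$ on $\mathcal P$.

Take a limit curve $x$ with weights $u$, and let $x_u\in\mathcal P$ minimize $F_u$. Since $x^*$ minimizes $F_{\mathbf 1/n}$,
$$F_u(x^*)-F_u(x)\le F_u(x^*)-F_u(x_u)\le\sum_i\big(u_i-\tfrac1n\big)\big(f_i(x^*)-f_i(x_u)\big)\le\tfrac12\varepsilon\kappa\mu D^2.$$
Inequality (7) with $z=x^*$ now gives
$$\tfrac d{dt}|x-x^*|^2\le\mu\big(\varepsilon\kappa D^2-|x-x^*|^2\big).$$
The curve is bounded on $\mathbb R$, so $|x(t)-x^*|^2\le\varepsilon\kappa D^2$ for all $t$. This proves (i).

*(Lower bound.)* It suffices to treat $m=3$. For larger $m$, add half the squared norm of the remaining coordinates to both costs.

*Step 1: the costs.* Put $K=\nu\kappa/9=\varepsilon\kappa/135\ge1$. With $x=(a,b,s)$ and $\sigma=a+b$, let
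$$f_{1,2}(x)=K\Big(\frac{\sigma^2+b^2}2+\frac{(|\sigma|-16)_+^2}{2\nu}\mp\frac\sigma\nu\Big)+\frac{s^2}2+\frac{(\sqrt K\,b-s)_+^2}2.$$
These functions are $\frac13$-strongly convex, because $\sigma^2+b^2\ge\frac13(a^2+b^2)$. Their gradients have Lipschitz constant at most $2K/\nu+4K+2\le3K/\nu=\kappa/3$. Every weighted minimizer has $b=s=0$ and $|a|\le17$. The two local minimizers differ, so $0<D\le34$.

*Step 2: a periodic orbit.* Take $\lambda(t)=\sin Kt$, and for the moment omit the term containing $(|\sigma|-16)_+$. By strong convexity, the period map of (6) is a contraction of $\mathbb R^3$, so there is a periodic solution.

Put $\xi=s/\sqrt K$ and $q=(b-\xi)_+$. With dots now denoting derivatives in $\tau=Kt$, the solution has period $2\pi$ and satisfies
$$\dot a=\sin\tau-\sigma,\qquad\dot b=\sin\tau-\sigma-b-q,\qquad K\dot\xi=q-\xi.\tag{9}$$
Averaging the derivative of $\frac12(a^2+b^2+K\xi^2)$ gives
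$$\overline{\sigma^2+b^2+q^2+\xi^2}=\overline{\sigma\sin\tau}.$$
Hence $\overline{\sigma^2}\le1$ and $\overline{b^2+q^2}\le1/4$. By (9), $\overline{|\dot\sigma|}\le4+2^{-1/2}$, and so
$$\max|\sigma|\le1+\pi(4+2^{-1/2})<16.$$
The omitted term thus vanishes near the orbit, which therefore solves (6) for the full costs. Let $X$ be a ball containing the orbit and all weighted minimizers in its interior.

*Step 3: its distance from $\mathcal P$.* The last equation of (9) gives $\xi\ge0$ and $\bar q=\bar\xi$. The function $\zeta=a-b$ satisfies $\dot\zeta=b+q$, so $\bar b=-\bar\xi$. Since $b_+\le q+\xi$, we get
$$\overline{|b|}=2\,\overline{b_+}-\bar b\le5\bar\xi,\qquad\overline{|\dot\zeta|}\le6\bar\xi.$$
The first equation of (9) reads $\sin\tau=\dot b+2b+\dot\zeta+\zeta$. Multiply it by $\sin\tau$, average, and integrate the first and last terms by parts. This yields
$$\tfrac12\le3\,\overline{|b|}+2\,\overline{|\dot\zeta|}\le27\bar\xi.$$
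Finally $\dot\xi\ge-\xi$, so $\min\xi\ge e^{-2\pi}\bar\xi$. Thus $s\ge e^{-2\pi}\sqrt K/54$ on the whole orbit, whereas $s=0$ on $\mathcal P$. Lemma 3 and $D\le34$ give (ii). $\square$

### 5.5 Proof of Theorem 3

A problem on the line can be embedded in the plane, so let $m=2$. Translate $x^*$ to $0$, and take any number larger than $D$ as the unit of length. Rescaling the costs accordingly preserves (4). Then $\mathcal P$ lies in the unit disc.

Let $x(\cdot)$ be a limit curve and put $R=\sup_t|x(t)|$. It suffices to show $R\le Cn\ln(1/\delta)$, and we may assume $R\ge2000$. We first show that the curve makes a full turn inside a thin annulus. We then show that each agent can drive only a small part of that turn.

*Step 1: moving outward requires turning.* For $x\in X\setminus\mathcal P$, the function $(z,w)\mapsto F_w(z)-F_w(x)$ has a saddle point $(p,w)$ on $X\times\Delta$. Then $p$ minimizes $F_w$, so $p\in\mathcal P$. The saddle value is negative because $x\notin\mathcal P$. Hence $f_i(p)<f_i(x)$ for all $i$, and the same $p$ works for all points near $x$.

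Apply a smooth partition of unity on the compact set $X\cap\{|x|\ge3\}$. By convexity, we obtain $c_0>0$ and a smooth map $p:\mathbb R^2\to\mathbb R^2$ with $|p|\le1$ such that
$$p(x)\in X,\quad f_i(p(x))\le f_i(x)-c_0\qquad(i\in\mathcal V,\ x\in X,\ |x|\ge3).\tag{10}$$

Write $x=re(\theta)$ and $p(x)=p_re(\theta)+p_\theta e^\perp(\theta)$, with $\theta$ lifted continuously along the curve. Taking $z=p(x)$ in (4) gives, for some $c_1>0$ and almost every time at which $r\ge3$,
$$\dot r\le G(\theta,r)\dot\theta-c_1,\qquad G=\frac{rp_\theta}{r-p_r}.$$
A cutoff between $r=2$ and $r=3$ extends $G$ to a smooth function of $(\theta,r)\in\mathbb R^2$ with $|G|\le2$.

Fix an angle $\theta_0$. Let $\Lambda(\theta,r)$ be the value at $\theta_0$ of the solution of $d\varrho/d\theta=G(\theta,\varrho)$ through $(\theta,r)$. Then $\Lambda$ is smooth and
$$\partial_r\Lambda>0,\qquad\partial_\theta\Lambda+G\,\partial_r\Lambda=0,\qquad|\Lambda(\theta,r)-r|\le2|\theta-\theta_0|.$$
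While $r\ge3$, the curve therefore satisfies
$$\tfrac d{dt}\Lambda(\theta(t),r(t))\le-c_1\partial_r\Lambda<0.\tag{11}$$
If $r\ge3$ on a time interval $[a,b]$, the choice $\theta_0=\theta(b)$ gives
$$r(b)-r(a)\le2|\theta(b)-\theta(a)|.\tag{12}$$

*Step 2: a full turn.* Shift time and rotate the plane so that $r(0)>R-1$ and $\theta(0)=0$. Follow the curve backward in time. By (12) and continuity, $r>R-1-4\pi>R-14$ as long as $|\theta|\le2\pi$.

This cannot continue forever. Indeed, on the compact set $\{|\theta|\le2\pi,\ 3\le r\le R\}$, the function $\Lambda$ is bounded and $\partial_r\Lambda$ has a positive minimum, which would contradict (11). After a reflection if necessary, there is thus a time $t_*<0$ with
$$\theta(t_*)=-2\pi,\qquad R-14\le r\le R\ \text{ on }[t_*,0].$$
Since $X$ is convex and contains $0$, it contains the disc of radius $R-14$ about $0$.

For $\varphi\in(-2\pi,0]$, let $\tau(\varphi)$ be the first time after $t_*$ at which $\theta=\varphi$, and put $x_\varphi=x(\tau(\varphi))$. The map $\tau$ is increasing and left-continuous. By (12), the function $2\varphi-|x_\varphi|$ is non-decreasing, and its total increase is at most $4\pi+14<27$. Its derivative therefore exists and is at most $54$ outside a set of measure at most $1/2$.

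The Lipschitz function $\theta$ maps null sets, and also the set $\{\dot\theta=0\}$, to null sets. So for almost every $\varphi$, the curve is differentiable at $\tau(\varphi)$, satisfies (4) there, and has $\dot\theta>0$ there. Left difference quotients show that $d|x_\varphi|/d\varphi=\dot r/\dot\theta$. Hence, outside a set of angles of measure at most $1/2$, inequality (4) holds at time $\tau(\varphi)$ together with
$$\dot\theta>0,\qquad\dot r\ge-52\,\dot\theta.\tag{13}$$
Call these angles *good*, and regard them modulo $2\pi$.

*Step 3: an agent for each good angle.* Fix a good $\varphi$, and evaluate all quantities at time $\tau(\varphi)$. By the sum rule, $-\dot x=\sum_{j=0}^nq_j$. Here $q_0$ is normal to $X$, and $q_j=u_jg_j(\varphi)$ with $g_j(\varphi)\in\partial f_j(x_\varphi)$ for $j\ge1$. Define
$$T_j=-\langle q_j,e^\perp(\varphi)\rangle,\qquad b_j=\langle q_j,x_\varphi-p(x_\varphi)\rangle,\qquad S=\sum_{j=0}^n(T_j)_+.$$
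Since $\sum_jT_j=r\dot\theta>0$, we have $S\ge r\dot\theta$ and $|T_j|\le S$. By (10), every $b_j$ is nonnegative. By (13),
$$\sum_jb_j=-\dot r(r-p_r)+r\dot\theta p_\theta\le54S.$$
Also $b_j=(r-p_r)\langle q_j,e(\varphi)\rangle+T_jp_\theta$. Thus $|\langle q_j,e(\varphi)\rangle|\le55S/(r-1)\le S$, and $|q_j|\le2S$.

The indices with $b_j>108T_j>0$ contribute at most $S/2$ to $S$. If $T_0>0$, then index $0$ is among them, because the disc contained in $X$ gives $b_0\ge(R-15)|q_0|$. Some agent $i=i(\varphi)$ therefore has $T_i\ge S/(2n)$ and $b_i\le108T_i$. Its subgradient $g(\varphi):=g_{i(\varphi)}(\varphi)$ satisfies
$$\langle g(\varphi),e^\perp(\varphi)\rangle<0,\qquad|\langle g(\varphi),x_\varphi\rangle|\le109|g(\varphi)|,\qquad\max_j|g_j(\varphi)|\le\frac{4n}\delta|g(\varphi)|.\tag{14}$$
The first two properties imply that $g(\varphi)/|g(\varphi)|$ is within $200/R$ of $-e^\perp(\varphi)$.

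*Step 4: comparing good angles.* Let $\varphi$ and $\psi=\varphi-\gamma$ be good, with $0<\gamma<\pi$. Put $i=i(\varphi)$, and let $z_i\in\mathcal P$ minimize $f_i$ on $X$. Then
$$\begin{aligned}\langle g_i(\psi),x_\psi-z_i\rangle&\ge f_i(x_\psi)-f_i(z_i)\ge f_i(x_\psi)-f_i(x_\varphi)\\&\ge\langle g(\varphi),x_\psi-x_\varphi\rangle\ge|g(\varphi)|\,(R\sin\gamma-330).\end{aligned}\tag{15}$$
We use this inequality in two ways.

First let $\gamma\in[\pi/6,5\pi/6]$. The left side of (15) is at most $2R|g_i(\psi)|$, and the right side is at least $R|g(\varphi)|/4$. By (14),
$$|g(\varphi)|\le Q|g(\psi)|,\qquad Q=32n/\delta.$$
Any good angle can be reached from any other by eight such backward steps through good angles. To see this, choose the total angle in $[3\pi,5\pi)$ and divide it equally. Then move each intermediate point by at most $0.3$ to a good angle. It follows that
$$|g(\varphi)|\le Q^8|g(\psi)|\qquad\text{for all good }\varphi,\psi.\tag{16}$$

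Next let $i(\psi)=i(\varphi)$ and $900/R\le\gamma\le\pi/2$. By (14), the left side of (15) is at most $110|g(\psi)|$. The right side is at least $220|g(\varphi)|$. Hence
$$|g(\psi)|\ge2|g(\varphi)|.\tag{17}$$

*Step 5: counting.* Fix an agent and a quarter of the circle. By (16) and (17), a $(900/R)$-separated set of good angles in that quarter, all assigned to that agent, has at most $1+8\log_2Q$ elements. All such angles are therefore covered by that many intervals of length $1800/R$. Summing over agents and quarters gives
$$2\pi-\tfrac12\le4n\,(1+8\log_2Q)\,\frac{1800}R.$$
Since $2\le n\le1/\delta$, this yields $R\le Cn\ln(1/\delta)$ for an absolute constant $C$. Letting the unit of length decrease to $D$ completes the proof. $\square$

### 5.6 Proof of Theorem 4

The agents will take turns moving the iterate along an approximate involute of a regular polygon. Put $\beta=2\pi/n$ and $M=n\ln(1/\delta)/(8\pi)$, so that $e^{-M\beta}=\delta^{1/4}$. Choose $C_0$ so that $M\ge4000$, and let $X=\{|x|\le M\}$. Agents are indexed modulo $n$.

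*Step 1: the costs.* Let $S_0$ be the cone of polar angles $[0,\beta]$. Define
$$g(\varphi)=\frac{e(\varphi)}M-e^\perp(\varphi),\qquad N_0(\xi)=\max\Big\{\operatorname{dist}(\xi,S_0),\ \max_{0\le\varphi\le\beta}e^{-M\varphi}\langle g(\varphi),\xi\rangle\Big\}.$$
The function $N_0$ is convex, positively homogeneous and $\sqrt2$-Lipschitz. We have
$$\partial_\varphi\big[e^{-M\varphi}\langle g(\varphi),e(\theta)\rangle\big]=(M+M^{-1})e^{-M\varphi}\sin(\theta-\varphi).$$
So if $\xi\ne0$ has polar angle $\theta\in[-\pi/4,\beta+\pi/4]$, the inner maximum is attained only at the point of $[0,\beta]$ nearest to $\theta$.

In particular, at each nonzero $\xi\in S_0$, the function $N_0$ has value $|\xi|e^{-M\theta}/M$ and is differentiable with gradient $e^{-M\theta}g(\theta)$. Thus $N_0>0$ away from $0$. For $0\le\xi_2\le\xi_1$, the same observation gives
$$N_0\big(\xi_1e(0)-\xi_2e^\perp(0)\big)=\xi_1/M+\xi_2,\tag{18}$$
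$$N_0\big(\xi_1e(\beta)+\xi_2e^\perp(\beta)\big)=\max\{\xi_2,\ e^{-M\beta}(\xi_1/M-\xi_2)\}.\tag{19}$$

Let $S_i$ and $N_i$ be obtained by rotating $S_0$ and $N_0$ through $i\beta$. Put
$$a_i=e^\perp\big((i+\tfrac12)\beta\big),\qquad f_i(x)=N_i(x-a_i).$$
The local minimizers $a_i$ are the vertices of a regular polygon, so $D>0$. They satisfy $a_i-a_{i+1}=\ell\,e((i+1)\beta)$, where $\ell=2\sin(\beta/2)\le2$.

The wedges $a_i+S_i$ cover the exterior of the polygon. Indeed, put $l_i(x)=\langle x,e^\perp(i\beta)\rangle-\cos(\beta/2)$. Then $a_i+S_i=\{l_i\ge0\ge l_{i+1}\}$. Outside the polygon some $l_i$ is positive, while $\sum_il_i<0$, so the required sign change occurs.

*Step 2: the set $\mathcal P$ is small.* Let $x\in X$ with $|x|\ge201$. Write $x=a_i+\xi$ with $\xi\in S_i$, so that $|\xi|\ge200$. We claim that every cost is strictly smaller at $a_i+\xi/2\in X$ than at $x$. With $d=a_i-a_j$, the claim for agent $j$ is
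$$N_j(\xi/2+d)<N_j(\xi+d).\tag{20}$$
For $j=i$ this follows from homogeneity. For $j\ne i$, let $\omega$ be the angle between $\xi$ and $S_j$.

If $\omega\ge\beta/8$, then $|d|\le\omega+\beta\le9\omega$ and $N_j(\xi)\ge|\xi|\omega/\pi$. The right side of (20) then exceeds the left by at least $\frac12N_j(\xi)-2\sqrt2|d|>0$.

If $\omega<\beta/8\le\pi/12$, then $j=i\pm1$. Let $e$ be the unit vector along the common edge of $S_i$ and $S_j$. For $j=i+1$ we have $d=\ell e$, and (20) follows from (18). For $j=i-1$ we have $d=-\ell e$. Formula (19) applies to both $\xi-\ell e$ and $\xi-2\ell e$, and it is non-decreasing in $\xi_1$. Therefore
$$N_j(\xi/2+d)=\tfrac12N_j(\xi-2\ell e)\le\tfrac12N_j(\xi+d)<N_j(\xi+d).$$

This proves (20), so $x\notin\mathcal P$. Hence $\mathcal P\subset\{|x|\le201\}$ and $D\le402$.

*Step 3: the iterates stay away.* Let $w^i\in\Delta$ give weight $\delta$ to each agent other than $i$, and the remaining weight, at least $1/2$, to agent $i$. Suppose that $2\le|x|\le M/8$, and that $x-a_i\in S_i$ has polar angle $\theta$. Since $\langle e^\perp(\theta),a_i\rangle\ge\cos(\beta/2)\ge1/2$,
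$$\langle g(\theta),x\rangle\le\frac{|x|+2}M-\frac12\le-\frac14.$$
For any choice of $d_j\in\partial f_j(x)$, it follows that
$$\sum_jw^i_j\langle d_j,x\rangle\le-\frac{\delta^{1/4}}8+\frac{n\delta M}4\le0.\tag{21}$$
The last inequality uses $\delta\le n^{-3}$, which gives $2n\delta M\le\delta^{1/3}\ln(1/\delta)/(4\pi)\le\delta^{1/4}$.

Multiplying all costs by a positive constant leaves $\mathcal P$ unchanged and has the same effect as scaling the stepsizes. We may therefore assume $\alpha_k\le1$.

Use matrices $A(k)=\mathbf 1\pi(k)'$ with $\pi(k)\in\{w^1,\dots,w^n\}$. These $\pi(k)$ are the vectors of Lemma 1, so the sequence has floor $\delta$, and $v_j(k)=y(k)$ for all $j$. Start all agents at one point of norm $M/8$, with $\pi(0)=w^1$. Choose $\pi(k+1)=w^i$, where $i$ is an index with $y(k)\in a_i+S_i$.

Each step moves $y$ by at most $\sqrt2$. When $2\le|y(k)|\le M/8$, no projection is active, and (21) gives $|y(k+1)|\ge|y(k)|$. By induction, $|y(k)|\ge M/8-2$ for all $k$. Every $z\in\Omega$ thus satisfies
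$$\operatorname{dist}(z,\mathcal P)\ge M/8-203\ge M/16.$$
Together with $D\le402$, this proves the theorem. $\square$

## 6. An illustrative example

The following limit set can be computed exactly. On $X=\{a^2+b^2\le4\}$, take
$$f_{1,2}(a,b)=\tfrac12(a+b\mp1)^2+\tfrac12b^2,$$
so that $\mathcal P=[-1,1]\times\{0\}$. Use any non-increasing stepsizes and the graph sequence of Lemma 3 for $\lambda(t)=\sin t$. As in (8), equation (6) has an explicit periodic solution, and
$$\Omega=\big\{\tfrac\nu3(\sin t-\cos t,\ \sin t):\ 0\le t<2\pi\big\}.$$
This ellipse meets $\mathcal P$ in only two points. Its size is comparable to $\nu D$, in agreement with Theorem 3. In Theorems 1 and 2, further coordinates convert this small oscillation into a large lasting displacement.

The example also corrects a statement in [1]. Theorem 4 of its arXiv version asserts convergence for every quasi-periodic sequence of two graphs. The example satisfies the hypotheses of that theorem and does not converge. The proof given there combines two inequalities, each valid for a different order of the graphs, as though both held at every step. None of our arguments uses that theorem.

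## 7. Conclusions

Under Assumptions 1–4, the limit points of the distributed projected subgradient algorithm are guaranteed to lie within a cost-independent multiple of $D$ from the weighted minimizers exactly in dimensions one and two. In the parameter ranges stated in Theorems 2 and 4, the worst multiple has order $n\ln(1/\delta)$ in the plane, and order $\sqrt{\varepsilon\kappa}$ in higher dimensions for smooth strongly convex costs with interior minimizers. These results concern distances, and the constants have not been optimized. The sharp planar order remains open for $n=2$ and for $\delta>n^{-3}$.
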